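\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\dB}{\overleftarrow{d}B}

\begin{document}
\begin{frontmatter}

\title{Stochastic viscosity solutions for stochastic integral-partial differential equations: a proof by barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of J.~Wu: a generalized backward doubly stochastic differential equation (GBDSDE) with jumps yields a stochastic viscosity solution of a semilinear stochastic integral-partial differential equation (SIPDE) with a nonlinear Neumann condition. The setting is Wu's, with its tacit requirements made explicit. The coefficients are continuous, and Lipschitz in the state variables. The generator is nondecreasing in a jump term defined on $L^2(\nu)$, and the integrated additive noise is $C^2$ in space. One maximum principle, applied to explicit barriers, gives the continuity of the solution, its Markov representation and the viscosity inequalities. No estimate on the dependence of the reflected process or of its local time on the starting point is needed.
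\end{abstract}

\end{frontmatter}

\section{Introduction}

Viscosity solutions \cite{CIL} were extended to stochastic partial differential equations by Lions and Souganidis \cite{LSo}. Buckdahn and Ma \cite{BM} defined them through the Doss--Sussmann transformation and represented them by the backward doubly stochastic equations of Pardoux and Peng \cite{PP}. Nonlinear Neumann conditions lead to the generalized backward equations (GBSDEs) of Pardoux and Zhang \cite{PZ}, which contain an integral against a boundary local time. Boufoussi et al.\ \cite{BVM} joined the two theories, and versions with L\'evy noise appear in \cite{AR,EEME}.

This article concerns the main theorem of Wu \cite[Theorem 7]{Wu}. It deals with the SIPDE
\begin{equation}\label{SIPDE}
\left\{\begin{array}{ll}
du+[\cL u+f(t,x,u,\nabla u\,\sigma,\cA u)]\,dt+g(t,x)\,\dB_t=0, & x\in\mho,\\
\dn u+h(t,x,u)=0, & x\in\partial\mho,\\
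u(T,x)=l(x), & x\in\bar\mho,
\end{array}\right.
\end{equation}
where $\cL$ generates a reflected jump diffusion $X^{t,x}$ with local time $A^{t,x}$, and $\cA$ is an integral operator. The theorem states that $u(t,x)=Y^{t,x}_t$ is a stochastic viscosity solution, where $Y^{t,x}$ solves the GBDSDE \eqref{GBDSDE} below.

The proof in \cite{Wu} uses fourth-moment estimates for $x\mapsto(X^{t,x},A^{t,x})$, a stability estimate and a comparison theorem for GBSDEs, and the Markov property. It continues with auxiliary equations on short time intervals, treated separately inside the domain and on its boundary, and with a general It\^o--Ventzell formula. The delicate point is the continuity of $u$. The stability estimate in \cite[Proposition 4]{Wu} involves the total variation of $A^{t,x}-A^{t',x'}$, whereas the flow estimates concern its supremum. Pardoux and R\u{a}\c{s}canu \cite{PR} pointed out that continuity was already left unproved in \cite{PZ}. They proved it, for a wider class of systems but without jumps or backward noise, by flow estimates and a time discretization; see also \cite{MR}. Recent work on Neumann problems \cite{BLL,DGZ} also starts from flow estimates.

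Our proof is simpler in two respects. First, continuity and the Markov property become one statement with one proof. After freezing $B$, we show that if the solutions lie within a weighted distance $a$ of a continuous function of $(s,X_s)$, then they lie within $a/2$ of another such function. The barrier used for this absorbs each local time separately, so two local times are never compared. Second, the viscosity inequalities follow by lowering the test function slightly and using it as a barrier. This treats interior and boundary points together. Both steps rest on Proposition~\ref{MP}.

Most ingredients are classical. Proposition~\ref{MP} is the linearization argument behind the comparison theorems of \cite{EPQ,Royer}. The barrier combines doubling of variables \cite{CIL} with the boundary weight of Lions and Sznitman \cite{LSz}. Subtracting a smooth function to reduce Neumann data is a standard device, and lowering a test function comes from Perron's method \cite{CIL,BS}. Section~\ref{sec3} is the usual weighted contraction, as in \cite{PZ,BVM,Wu}. Freezing $B$ follows \cite{BM} (see also \cite{DF}), and Lemma~\ref{freeze} is the additive case of the usual proof of the It\^o--Ventzell formula \cite{Kunita}. Our contribution is the halving argument and the resulting reduction to one maximum principle.

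Three points left tacit in \cite{Wu} are stated here as hypotheses. The forward coefficients are continuous in time, the jump argument of $f$ is defined on $L^2(\nu)$, and $\int_t^Tg(r,x)\dB_r$ has $C^{0,2}$ paths. Remark~\ref{hyp} explains why none of them can simply be omitted. As in \cite{Wu}, the forward process is taken as known from \cite{MRo}. The control problem of \cite{Wu} is not considered.

Section~\ref{sec2} contains the notation, the maximum principle and the barrier. Section~\ref{sec3} solves the GBDSDE. Section~\ref{sec4} treats deterministic integral-partial differential equations (IPDEs), and Section~\ref{sec5} deduces the main theorem.

\section{Preliminaries}\label{sec2}

We work on a product space $(\Omega_1\times\Omega_2,\mathbb P_1\otimes\mathbb P_2)$. The first factor carries a $d$-dimensional Brownian motion $W$ and an independent Poisson measure $N$ with mark space $\mathcal E$, L\'evy measure $\nu$ and compensated measure $\tilde N$. The second carries an $m$-dimensional Brownian motion $B$. The completed $\sigma$-fields generated by the increments on $[t,s]$ are $\F^{W,N}_{t,s}$ and $\F^B_{t,s}$. We abbreviate
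\[
d\cM(Z,J)=Z_s\,dW_s+\int_{\mathcal E}J_s(e)\tilde N(ds,de),\qquad
\langle J\rangle=\int_{\mathcal E}J(e)\rho(e)\nu(de),
\]
where $\rho\in L^2(\nu)$ is fixed, bounded and nonnegative. A triple $(Y,Z,J)$ is \emph{square integrable} if $Y$ is c\`adl\`ag and adapted, $(Z,J)$ is predictable, and
\[
\E\Big[\sup_s|Y_s|^2+\int(|Z_s|^2+\|J_s\|_\nu^2)ds\Big]<\infty,
\]
where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

Let $\mho=\{\phi>0\}\subset\R^n$ be a bounded domain, with $\phi\in C_b^2(\R^n)$ and $|\nabla\phi|=1$ on $\partial\mho=\{\phi=0\}$. Put $Q=[0,T]\times\bar\mho$ and $\dn=\nabla\phi\cdot\nabla$. The space $C^{k,2}(Q)$ consists of the restrictions to $Q$ of functions in $C^{k,2}([0,T]\times\R^n)$. We assume:

\medskip\noindent
(H1) The maps $b:Q\to\R^n$, $\sigma:Q\to\R^{n\times d}$ and $\gamma:Q\to L^2(\nu;\R^n)$ are continuous, and Lipschitz in $x$ uniformly in $t$. Moreover $x+\gamma(t,x,e)\in\bar\mho$ on $Q\times\mathcal E$.
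\medskip

For each $(t,x)\in Q$, let $(X,A)=(X^{t,x},A^{t,x})$ be the reflected jump diffusion of Menaldi and Robin \cite{MRo}. We use only its defining properties. It is adapted to $(\F^{W,N}_{t,s})_{s\ge t}$, the process $X$ is c\`adl\`ag with values in $\bar\mho$, the process $A$ is continuous and increasing, and
\[
dX_s=b\,ds+\nabla\phi\,dA_s+d\cM(\sigma,\gamma),\quad
dA_s=\mathbf 1_{\{X_s\in\partial\mho\}}dA_s,\quad (X_t,A_t)=(x,0).
\]
Here and below, functions on $Q$ that occur as integrands are evaluated at $(s,X_{s-})$.

For $\psi\in C^{0,2}(Q)$ let $\delta\psi(t,x,e)=\psi(t,x+\gamma(t,x,e))-\psi(t,x)$ and
\[
\cL\psi=b\cdot\nabla\psi+\tfrac12\operatorname{tr}(\sigma\sigma^*\nabla^2\psi)
+\int_{\mathcal E}(\delta\psi-\nabla\psi\cdot\gamma)\,d\nu,\qquad \cA\psi=\langle\delta\psi\rangle .
\]
Since $|\delta\psi|\le C|\gamma|$ and $|\delta\psi-\nabla\psi\cdot\gamma|\le C|\gamma|^2$, both functions are continuous on $Q$. For $\varphi\in C^{1,2}(Q)$, It\^o's formula reads
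\begin{equation}\label{Ito}
d\varphi(s,X_s)=(\partial_t\varphi+\cL\varphi)\,ds+\dn\varphi\,dA_s+d\cM(\nabla\varphi\,\sigma,\delta\varphi).
\end{equation}
For any $\mu>0$, it shows that $\exp(\mu A_s-\mu\phi(X_s)-Cs)$ is a positive local supermartingale for large $C$, because the $dA$ terms cancel. Hence $A_T$ has all exponential moments.

The next result holds in any filtration for which $W$ is a Brownian motion and $N$ is a Poisson measure.

\begin{proposition}[Maximum principle]\label{MP}
Let $(D,Z,J)$ be square integrable on $[t,t']$, with $D_{t'}\le0$ and $dD=-dV+d\cM(Z,J)$, where $V$ is continuous and of finite variation. Suppose that, for a constant $K\ge0$,
\[
dV_s\le K\big(D_s+|Z_s|+\langle J_s\rangle^+\big)ds+KD_s\,dA_s\quad\text{on }\{s:D_s>0\}.
\]
Then $D\le0$ on $[t,t']$, a.s.
\end{proposition}

\begin{proof}
Let $\beta=K\mathbf 1_{\{Z\ne0\}}Z/|Z|$ and $\kappa=K\mathbf 1_{\{\langle J\rangle>0\}}$, and solve
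\[
d\Gamma_s=\Gamma_{s-}\big(K\,ds+K\,dA_s+d\cM(\beta,\kappa\rho)\big),\qquad\Gamma_t=1.
\]
Then $\Gamma>0$, since $\kappa\rho\ge0$. Also $\sup\Gamma$ has all moments, since $\beta,\kappa$ are bounded, $\rho\in L^2\cap L^\infty$, and $A_T$ has all exponential moments. Up to a local martingale,
\[
d(\Gamma D)=\Gamma\big[K(D+|Z|+\langle J\rangle^+)ds+KD\,dA-dV\big].
\]
Fix $s$ and let $\tau=\inf\{r\ge s:D_r\le0\}$. Then $\tau\le t'$ and $D_\tau\le0$. On $[s,\tau]$ the process $\Gamma D$ is a local submartingale with integrable supremum. So $\Gamma_sD_s$ is at most the conditional expectation of $\Gamma_\tau D_\tau\le0$. Right-continuity gives the result for all $s$ at once.
\end{proof}

Two solutions $X,X'$ driven by the same noise form a process in $\bar\mho^2$. Its coefficients are obtained by stacking those at $(t,x)$ and at $(t,x')$. Write $\sigma_2$, $\delta$, $\cL_2$, $\cA_2$ for its diffusion matrix, jump increment and operators. Formula \eqref{Ito} holds for the pair, with one boundary term for each local time.

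\begin{lemma}[Barrier]\label{barrier}
Given $K>0$ and $\mu\ge2\|\nabla^2\phi\|_\infty$, there is $\lambda\ge1$ such that, for all $\epsilon,L>0$, the symmetric function
\[
P(x,x')=\big(e^{-\mu\phi(x)}+e^{-\mu\phi(x')}\big)\big(\epsilon+L|x-x'|^2\big)
\]
satisfies
\begin{align}
\nabla\phi(x)\cdot\nabla_xP&\le-\mu\epsilon&&\text{on }\partial\mho\times\bar\mho,\label{B1}\\
\cL_2P+K\big(P+|\nabla P\,\sigma_2|+|\cA_2P|\big)&\le(\lambda-1)P&&\text{on }[0,T]\times\bar\mho^2.\label{B2}
\end{align}
\end{lemma}

\begin{proof}
Write $P=q(\epsilon+Lp)$ with $p=|x-x'|^2$, so that $0<\min q\le q\le2$. For $x\in\partial\mho$ we have $\phi(x')\ge0=\phi(x)$, and Taylor's formula gives $\nabla\phi(x)\cdot(x-x')\le\mu p/4$. The left side of \eqref{B1} is thus at most $-\mu(\epsilon+Lp)+\mu Lp$.

The left side of \eqref{B2} is sublinear in $P$, and it is bounded when $P$ is replaced by $q$. It therefore suffices to bound it by $Cp$ when $P$ is replaced by $qp$. With primes denoting values at $x'$,
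\begin{align*}
\cL_2p&=2(x-x')\cdot(b-b')+|\sigma-\sigma'|^2+\|\gamma-\gamma'\|_\nu^2,\\
\delta p&=2(x-x')\cdot(\gamma-\gamma')+|\gamma-\gamma'|^2.
\end{align*}
So (H1) gives $|\cL_2p|+|\nabla p\,\sigma_2|\le Cp$, and $\int|k\,\delta p|\,d\nu\le C(\|k\|_\nu+\|k\|_\infty)p$ for every function $k$ on $\mathcal E$. Now use the product rules
\begin{align*}
\cL_2(qp)&=q\cL_2p+p\cL_2q+(\nabla q\,\sigma_2)\cdot(\nabla p\,\sigma_2)+\textstyle\int\delta q\,\delta p\,d\nu,\\
\cA_2(qp)&=p\cA_2q+\textstyle\int\rho(q+\delta q)\,\delta p\,d\nu,
\end{align*}
and note that $\delta q$ and $\rho(q+\delta q)$ are bounded in $L^2(\nu)\cap L^\infty(\nu)$.
\end{proof}

\section{GBDSDEs with jumps}\label{sec3}

In this section we check that the process appearing in the main theorem is well defined. We assume:

\medskip\noindent
(H2) The function $l$ is continuous on $\bar\mho$. The random fields $f(t,x,y,z,j)$, $h(t,x,y)$ and $g(t,x)$ on $\Omega_2$ are continuous, and $\F^B_{t,T}$-measurable at time $t$. For a constant $K>0$, the fields $f(\cdot,0,0,0)$, $h(\cdot,0)$ and $g$ are bounded by $K$, and $f,h$ are $K$-Lipschitz in each variable other than $t$. The field $f$ is nondecreasing in $j\in\R$.
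\medskip

For $(t,x)\in Q$ and $t\le s\le T$, the GBDSDE is
\begin{equation}\label{GBDSDE}
\begin{split}
Y_s={}&l(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,\langle J_r\rangle)\,dr+\int_s^Th(r,X_r,Y_r)\,dA_r\\
&+\int_s^Tg(r,X_r)\,\dB_r-\int_s^Td\cM(Z,J).
\end{split}
\end{equation}

\begin{proposition}\label{exist}
Under (H1) and (H2), equation \eqref{GBDSDE} has a unique square integrable solution $(Y^{t,x},Z^{t,x},J^{t,x})$ in the filtration $(\F^{W,N}_{0,s}\vee\F^B_{0,T})_s$. The variable $Y_s$ for every $s$, and $(Z_s,J_s)$ for a.e.\ $s$, are $\F^{W,N}_{t,s}\vee\F^B_{s,T}$-measurable.
\end{proposition}

\begin{proof}
The backward integral cancels in the difference of two solutions. Hence Proposition~\ref{MP} gives uniqueness on every interval $[a,T]\subset[t,T]$.

We construct a solution on $[a,T]$ in the smaller filtration $\mathcal G_s=\F^{W,N}_{t,s}\vee\F^B_{a,T}$. Every square integrable martingale of this filtration has a differential of the form $d\cM(Z,J)$ \cite[Theorem III.4.34]{JS}. The process $I_s=\int_a^sg(r,X_r)\dB_r$ is adapted, and $\sup|I|$ has all moments. Put $R_s=s+A_s$ and $\xi=l(X_T)+I_T$. For $\bar Y=Y+I$ the equation becomes
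\[
d\bar Y=-\alpha\,dR+d\cM(Z,J),\qquad\bar Y_T=\xi,
\]
where $\alpha\,dR=f(s,X,\bar Y-I,Z,\langle J\rangle)\,ds+h(s,X,\bar Y-I)\,dA$.

If $\alpha$ is prescribed, martingale representation solves this equation. For $\beta\ge2$, It\^o's formula for $e^{\beta R}\bar Y^2$ and the inequality $2\bar Y\alpha\le\frac\beta2\bar Y^2+\frac2\beta\alpha^2$ give
\[
\E\int_a^Te^{\beta R}\Big(\frac\beta2\bar Y^2dR+(|Z|^2+\|J\|_\nu^2)ds\Big)
\le\E\Xi,\quad \Xi:=e^{\beta R_T}\xi^2+\frac2\beta\int_a^Te^{\beta R}\alpha^2dR,
\]
whenever $\E\Xi<\infty$. Localization can be removed here: by Cauchy--Schwarz, $e^{\beta R_s/2}|\bar Y_s|\le2\E[\Xi^{1/2}|\mathcal G_s]$, so $\sup e^{\beta R}\bar Y^2$ is integrable by Doob's inequality.

Take the left side of the estimate as a squared norm on triples. Compute $\alpha$ from a given triple and solve the resulting equation. By (H2) and the exponential moments of $A_T$, this map preserves finiteness of the norm. It multiplies squared distances by at most $C/\beta$, with $C$ independent of $\beta$. So it has a fixed point for large $\beta$.

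By uniqueness, the solution on $[a,T]$ is the restriction of the solution on $[t,T]$. Taking $a=s$ gives the measurability of $Y_s$. Letting $a\uparrow s$ through rationals gives that of $(Z_s,J_s)$, by continuity of the completed Brownian filtration.
\end{proof}

\section{Viscosity solutions to IPDEs with Neumann conditions}\label{sec4}

In this section we work on $\Omega_1$ and take $g=0$. The data $(f,h,l)$ are deterministic and continuous, and satisfy
\begin{equation}\label{D}
\begin{split}
f(t,x,y,z,j)-f(t,x',y',z',j')&\le\varpi(|x-x'|)\\
&\quad+K\big(|y-y'|+|z-z'|+(j-j')^+\big),\\
|h(t,x,y)-h(t,x,y')|&\le K|y-y'|,
\end{split}
\end{equation}
where $\varpi$ is bounded and $\varpi(0)=\varpi(0+)=0$. We denote solutions of \eqref{GBDSDE} in this case by $U$, and put
\[
\cR_f\psi=\cL\psi+f(\cdot,\psi,\nabla\psi\,\sigma,\cA\psi),\qquad\cB_h\psi=\dn\psi+h(\cdot,\psi).
\]

\begin{definition}\label{def1}
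A function $v\in C(Q)$ is a \emph{viscosity subsolution} for $(f,h,l)$ if $v(T,\cdot)\le l$ and the following holds. Whenever $\varphi\in C^{1,2}(Q)$ and $v\le\varphi$ on $Q$, with equality at a point $(t_0,x_0)$ where $t_0<T$, then
\[
(\partial_t\varphi+\cR_f\varphi)(t_0,x_0)\ge0,\qquad\text{or}\qquad x_0\in\partial\mho\ \text{ and }\ \cB_h\varphi(t_0,x_0)\ge0 .
\]
A \emph{supersolution} is defined by reversing the inequalities involving $v$ and $\varphi$. A \emph{solution} is both.
\end{definition}

Two operations preserve \eqref{D} with the same constant $K$. The first is a change of sign: $-U$ solves the equation with data $-f(t,x,-y,-z,-j)$, $-h(t,x,-y)$ and $-l$. The second is the shift by $\psi\in C^{0,2}(Q)$, which may change $\varpi$:
\begin{align*}
f^\psi(\cdot,y,z,j)&=\cL\psi+f(\cdot,y+\psi,z+\nabla\psi\,\sigma,j+\cA\psi),\\
h^\psi(\cdot,y)&=\dn\psi+h(\cdot,y+\psi).
\end{align*}
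By \eqref{Ito}, if $\varphi\in C^{1,2}(Q)$ then $U-\varphi(\cdot,X)$ solves the equation with data
\begin{equation}\label{shift}
\big(\partial_t\varphi+f^\varphi,\ h^\varphi,\ l-\varphi(T,\cdot)\big).
\end{equation}

\begin{lemma}\label{comp}
Let $U$ be a square integrable solution, and let $\varphi\in C^{1,2}(Q)$ satisfy $\varphi(T,\cdot)\ge l$. Suppose that a.s., at every point $(s,X_s)$ where $U_s>\varphi(s,X_s)$, we have $\partial_t\varphi+\cR_f\varphi\le0$, and also $\cB_h\varphi\le0$ if $X_s\in\partial\mho$. Then $U\le\varphi(\cdot,X)$ a.s.
\end{lemma}

\begin{proof}
We have $f^\varphi(\cdot,0,0,0)=\cR_f\varphi$ and $h^\varphi(\cdot,0)=\cB_h\varphi$. By \eqref{D} and \eqref{shift}, Proposition~\ref{MP} applies to $U-\varphi(\cdot,X)$.
\end{proof}

The next theorem is the core of the proof. It requires solutions only from a dense set of starting points, which will take care of the null sets in Section~\ref{sec5}.

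\begin{theorem}\label{det}
Assume (H1), and let $(f,h,l)$ be deterministic continuous data satisfying \eqref{D}. Let $S$ be dense in $Q$. Suppose that for each $(t,x)\in S$ there is a square integrable solution $U^{t,x}$ with $U^{t,x}_t$ a.s.\ constant. Then there is a unique $v\in C(Q)$ such that, for each $(t,x)\in S$,
\[
U^{t,x}_s=v(s,X^{t,x}_s),\qquad t\le s\le T,\quad\text{a.s.}
\]
This function is a viscosity solution for $(f,h,l)$.
\end{theorem}

\begin{proof}
Add $\{T\}\times\bar\mho$ to $S$, with $U^{T,x}_T=l(x)$. Fix $\mu=\max(16K,2\|\nabla^2\phi\|_\infty)$, take $\lambda$ from Lemma~\ref{barrier}, and put $\theta_s=e^{\lambda(T-s)}\ge1$. Call $a>0$ \emph{admissible} if some $w\in C(Q)$ satisfies, for each $(t,x)\in S$,
\begin{equation}\label{adm}
|U^{t,x}_s-w(s,X^{t,x}_s)|\le a\theta_s,\qquad t\le s\le T,\quad\text{a.s.}
\end{equation}

\smallskip\noindent
\emph{Step 1: some number is admissible.}
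For $\varphi=Me^{\lambda_0(T-s)-\mu\phi(x)}$ we have
\[
\partial_t\varphi+\cR_f\varphi\le C+(C-\lambda_0)\varphi\ \text{ on }Q,\qquad
\cB_h\varphi\le C+(K-\mu)\varphi\ \text{ on }\partial\mho,
\]
with $C$ independent of $M,\lambda_0>0$. Take $\lambda_0>C$ and then $M$ large. Lemma~\ref{comp} gives $U^{t,x}\le\max\varphi$, and a change of sign gives a lower bound. Thus the solutions are uniformly bounded, and \eqref{adm} holds with $w=0$ and $a$ large.

\smallskip\noindent
\emph{Step 2: if $a$ is admissible, so is $a/2$.}
Let $w$ satisfy \eqref{adm} and put $\epsilon=a/8$. Choose a polynomial $k(s,x)$ with $|k-h(\cdot,w)|\le Ka$ on $Q$, and set
\[
\hat U_s=U_s+(k\phi)(s,X_s).
\]
Then $(\hat U,\hat Z,\hat J)$ solves the equation with data $(\hat f,\hat h,\hat l)$ given by \eqref{shift} for $\varphi=-k\phi$. Since $\dn(k\phi)=k$ on $\partial\mho$, its $dA$ coefficient is $\hat h_s=h(s,X_s,U_s)-k(s,X_s)$. By \eqref{adm},
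\begin{equation}\label{small}
|\hat h_s|\le2Ka\theta_s\le\mu\epsilon\theta_s .
\end{equation}
Let $\hat\varpi$ be the modulus of $\hat f$ in \eqref{D}. Take $P$ from Lemma~\ref{barrier}, with $L$ so large that
\[
\hat\varpi(|x-x'|)+|\hat l(x)-\hat l(x')|\le P(x,x')\qquad\text{on }\bar\mho^2 .
\]
This is possible because the left side is bounded and tends to zero uniformly as $|x-x'|\to0$. The choice of $L$ does not affect $\lambda$.

Let $(t,x),(t',x')\in S$ with $t\le t'$, and mark the second solution by primes. On $[t',T]$ consider
\[
D=\hat U-\hat U'-\theta P(X,X').
\]
Then $D_T\le0$ and $dD=-dV+d\cM(Z,J)$, where
\begin{gather*}
Z=\hat Z-\hat Z'-\theta\nabla P\,\sigma_2,\qquad J=\hat J-\hat J'-\theta\,\delta P,\\
\begin{split}
dV={}&\big[\hat f_s-\hat f_s'+\theta(\cL_2P-\lambda P)\big]ds
+\big[\hat h_s+\theta\nabla\phi(X)\cdot\nabla_xP\big]dA\\
&+\big[-\hat h_s'+\theta\nabla\phi(X')\cdot\nabla_{x'}P\big]dA'.
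\end{split}
\end{gather*}
Here $\hat f_s$ and $\hat f'_s$ are the values of $\hat f$ along the two solutions. Each boundary term is nonpositive, by \eqref{B1} and \eqref{small}. By \eqref{D},
\[
\hat f_s-\hat f'_s\le P+K\theta\big(P+|\nabla P\,\sigma_2|+|\cA_2P|\big)+K\big(|D|+|Z|+\langle J\rangle^+\big).
\]
So \eqref{B2} yields $dV\le K(|D|+|Z|+\langle J\rangle^+)ds$, and $D\le0$ by Proposition~\ref{MP}. The same holds with the two solutions exchanged. At time $t'$ we obtain
\begin{equation}\label{space}
|\hat U_{t'}-c(t',x')|\le\theta_{t'}P(X_{t'},x'),
\end{equation}
where $c(t',x')$ denotes the constant $\hat U^{t',x'}_{t'}$.

On $[t,t']$ we use the same barrier with its second variable held fixed:
\[
D_s=\pm\big(\hat U_s-c(t',x')\big)-\theta_sP(X_s,x')-M(t'-s).
\]
Again write $dD=-dV+d\cM(Z,J)$. We have $D_{t'}\le0$ by \eqref{space}, and the $dA$ term of $dV$ is nonpositive as before. Since $\hat U$ and the derivatives of $P$ are bounded, \eqref{D} bounds the $ds$ coefficient by $C-M+K(|Z|+\langle J\rangle^+)$. The constant $C$ does not depend on $M$ or on the two starting points. With $M=C$, Proposition~\ref{MP} gives
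\[
|\hat U_s-c(t',x')|\le\theta_sP(X_s,x')+M(t'-s),\qquad t\le s\le t'.
\]

Choose $r>0$ with $2Lr^2+Mr\le2\epsilon$. The right side is then at most $4\epsilon\theta_s=a\theta_s/2$ whenever $(s,X_s)$ lies in the cylinder
\[
\{(s,y)\in Q:\ 0\le t'-s\le r,\ |y-x'|\le r\}.
\]
As $(t',x')$ runs over $S$, the relative interiors of these cylinders cover $Q$, because $S$ is dense and contains $\{T\}\times\bar\mho$. Take a finite subcover, indexed by points $(t_i,x_i)$, and a subordinate continuous partition of unity $(\chi_i)$. If $\chi_i(s,X_s)>0$, then $t\le s\le t_i$ and the estimate applies. Averaging shows that \eqref{adm} holds with $a/2$ and the function $\sum_ic(t_i,x_i)\chi_i-k\phi$.

\smallskip\noindent
\emph{Step 3: the function $v$.}
By Steps 1 and 2, there are $w_i\in C(Q)$ satisfying \eqref{adm} with $a_i\to0$. Taking $s=t$ shows that $(w_i)$ is uniformly Cauchy on $S$, hence on $Q$. Its limit $v$ is continuous and satisfies $U=v(\cdot,X)$. In particular $v(t,x)=U^{t,x}_t$ on $S$. This determines $v$ and gives $v(T,\cdot)=l$.

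\smallskip\noindent
\emph{Step 4: the viscosity inequalities.}
Suppose that the subsolution condition fails for $\varphi$ at $(t_0,x_0)$. Thus $\partial_t\varphi+\cR_f\varphi<0$ there, and also $\cB_h\varphi<0$ if $x_0\in\partial\mho$. Add to $\varphi$ a small positive multiple of $|t-t_0|^2+|x-x_0|^2$. The strict inequalities persist, and $(t_0,x_0)$ becomes the only contact point.

The compact sets $\{v\ge\varphi-\epsilon\}$ then shrink to $(t_0,x_0)$ as $\epsilon\downarrow0$. For small $\epsilon$, this set misses $\{t=T\}$, and it misses the lateral boundary if $x_0\in\mho$. By continuity, $\varphi-\epsilon$ satisfies the same strict inequalities throughout this set. Since $U=v(\cdot,X)$, Lemma~\ref{comp} applies to $\varphi-\epsilon$. At the starting points it gives $v\le\varphi-\epsilon$ on $S$, hence on $Q$. This is false at $(t_0,x_0)$.

So $v$ is a subsolution. A change of sign shows that it is a supersolution.
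\end{proof}

\section{Stochastic viscosity solutions to SIPDEs with Neumann conditions}\label{sec5}

We return to the random data of (H2) and assume:

\medskip\noindent
(H3) The field $G(t,x)=\int_t^Tg(r,x)\,\dB_r$ has a version with paths in $C^{0,2}(Q)$.
\medskip

The stochastic flow of \cite{Wu} is $\eta(t,x,y)=y+G(t,x)$, so \cite[Definition 3]{Wu} takes the following form. Stopping times and adaptedness refer to the backward filtration $\mathbb F^B=(\F^B_{t,T})_t$.

\begin{definition}\label{def2}
A continuous $\mathbb F^B$-adapted field $u$ on $Q$ is a \emph{stochastic viscosity subsolution} of \eqref{SIPDE} if $u(T,\cdot)\le l$ and the following holds. Let $\tau$ be a stopping time, and let $\zeta\in\bar\mho$ and $\varphi\in C^{1,2}(Q)$ be random and measurable at time $\tau$. Put $\psi=\varphi+G$. Suppose that, a.s.\ on $\{0<\tau<T\}$, we have $u\le\psi$ on $Q$ with equality at $(\tau,\zeta)$. Then, a.s.\ on that event,
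\[
(\partial_t\varphi+\cR_f\psi)(\tau,\zeta)\ge0,\qquad\text{or}\qquad\zeta\in\partial\mho\ \text{ and }\ \cB_h\psi(\tau,\zeta)\ge0 .
\]
Supersolutions and solutions are defined as in Definition~\ref{def1}.
\end{definition}

\begin{remark}\label{hyp}
We compare (H1)--(H3) with the hypotheses of \cite{Wu}.

(i) The generator in \cite{Wu} is evaluated at $\int J\,d\nu$ for $J\in L^2(\nu)$. This is defined only if $\nu$ is finite or $f$ does not depend on $j$. These are our cases $\rho\equiv1$ and $\rho\equiv0$.

(ii) Continuity of $b,\sigma,\gamma$ in time is not listed in \cite{Wu}, but the theorem can fail without it. Take $\mho=(-1,1)$, $\sigma=\gamma=f=g=0$, $b=\mathbf 1_{\{t=T/2\}}$ and $l(x)=x$. Then $u(t,x)=x$, and the supersolution inequality at $(T/2,0)$ with $\varphi=u$ reads $1\le0$.

(iii) In \cite{Wu} it is assumed that $g\in C_b^{0,2}$, and (H3) is asserted as a consequence. By Kolmogorov's criterion, (H3) does hold when $g(t,\cdot)$ is uniformly bounded in $C^{2,\alpha}$ for some $\alpha>0$; see \cite{Kunita}. With $g\in C_b^{0,2}$ alone, the term $\nabla^2\psi$ in Definition~\ref{def2} need not exist. For example, take $T=2\pi$, $\mho=(-1,1)$, a smooth $\chi$ supported in $(1,2)$ with $\chi(3/2)=1$, and
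\[
g(t,x)=\sum_{i\ge2}(\log i)^{-1/4}4^{-i}\chi(2^ix)\sin(it).
\]
Then $g\in C^{0,2}_b$ and $G(\pi,x)=0$ for $x\le0$. At $x_i=3\cdot2^{-i-1}$ we have $G(\pi,x_i)/x_i^2=(\log i)^{-1/4}\xi_i$, with $\xi_i$ i.i.d.\ nondegenerate Gaussian variables. This sequence is a.s.\ unbounded, so $G(\pi,\cdot)$ has no second derivative at $0$. We therefore assume (H3) directly.

(iv) The monotonicity condition on $h$ in \cite[(A4.1)]{Wu} is not needed.
\end{remark}

\begin{lemma}\label{freeze}
Assume (H1)--(H3) and fix $(t,x)\in Q$. For $\mathbb P_2$-a.e.\ $\omega_2$, the process $U^{t,x}=Y^{t,x}-G(\cdot,X^{t,x})$ is a square integrable solution on $\Omega_1$ of the equation of Section~\ref{sec4} with data $(f^G,h^G,l)$, and $U^{t,x}_t$ is $\mathbb P_1$-a.s.\ constant.
\end{lemma}

\begin{proof}
A stochastic integral with respect to the noise of one factor can be computed with the other coordinate fixed. This is clear for elementary integrands and extends by the It\^o isometry and Fubini's theorem. So for a.e.\ $\omega_2$, equation \eqref{GBDSDE} holds on $\Omega_1$ with a square integrable triple, and $Y_t$ is constant by Proposition~\ref{exist}.

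Let $s=s_0<\dots<s_k=T$. Since $G(T,\cdot)=0$,
\[
G(s,X_s)=\sum_i\big[G(s_i,X_{s_{i+1}})-G(s_{i+1},X_{s_{i+1}})\big]
-\sum_i\big[G(s_i,X_{s_{i+1}})-G(s_i,X_{s_i})\big].
\]
As $X$ depends only on $\omega_1$, the first sum is $\sum_i\int_{s_i}^{s_{i+1}}g(r,X_{s_{i+1}})\dB_r$. When the mesh tends to zero, it converges in $L^2$ to $\int_s^Tg(r,X_r)\dB_r$, because $X$ is right-continuous and $g$ is bounded and continuous. Along a subsequence it converges in $L^2(\mathbb P_1)$ for a.e.\ $\omega_2$.

In the second sum, fix $\omega_2$ and apply \eqref{Ito} to each function $G(s_i,\cdot)$. By (H3), $G(s_i,\cdot)-G(r,\cdot)\to0$ in $C^2$, uniformly in $i$ and $r\in[s_i,s_{i+1}]$. Passing to the limit in $L^2(\mathbb P_1)$ gives
\[
G(s,X_s)=\int_s^Tg(r,X_r)\,\dB_r-\int_s^T\big[\cL G\,dr+\dn G\,dA_r+d\cM(\nabla G\,\sigma,\delta G)\big].
\]
This holds for all rational $s$ outside one null set, and then for all $s$ by right-continuity. Subtracting it from \eqref{GBDSDE} shows that $(U,Z-\nabla G\,\sigma,J-\delta G)$ is the required solution.
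\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Under (H1)--(H3), the field $(t,x)\mapsto Y^{t,x}_t$ has a continuous version $u$, and $u$ is a stochastic viscosity solution of the SIPDE \eqref{SIPDE}. Moreover, for each $(t,x)\in Q$, a.s.\ $Y^{t,x}_s=u(s,X^{t,x}_s)$ for all $s\in[t,T]$.
\end{theorem}

\begin{proof}
Let $S\subset Q$ be countable and dense. For $\omega_2$ outside one null set, the data $(f^G,h^G,l)$ are continuous and satisfy \eqref{D}, and the conclusion of Lemma~\ref{freeze} holds at every point of $S$. Theorem~\ref{det} provides a continuous viscosity solution $v(\omega_2,\cdot)$ for these data. Put $u=v+G$, and put $u=l$ on the null set.

Fix any $(t,x)\in Q$. For a.e.\ $\omega_2$, Theorem~\ref{det} also applies to $S\cup\{(t,x)\}$. It gives the same function $v$, since $v$ is determined on $S$. Hence $u(t,x)=Y^{t,x}_t$ a.s., so $u$ is $\mathbb F^B$-adapted by Proposition~\ref{exist}. It also follows that $Y^{t,x}=u(\cdot,X^{t,x})$ a.s.

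Finally $u(T,\cdot)=l$, and for $\psi=\varphi+G$ we have
\[
u-\psi=v-\varphi,\qquad\cR_f\psi=\cR_{f^G}\varphi,\qquad\cB_h\psi=\cB_{h^G}\varphi .
\]
For each $\omega_2$ outside the null set, Definition~\ref{def1} therefore gives the inequalities of Definition~\ref{def2}, for every test function and every contact point before time $T$.
\end{proof}

\end{document}
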